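# Removing Undetectable Backdoors from Model Parameters: The Dither as a Tracer

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sparse Backdoor attack of Choudhary et al. hides a sparse rank-one perturbation of a pretrained layer under a Gaussian dither. Detecting it is as hard as Sparse PCA, which leaves mitigation as the consumer's remaining option. Indistinguishability does not directly say what mitigation can achieve, because success is measured along a secret direction.

We determine the effect of **every polynomial-time defense** on such a layer, assuming only the hardness of Sparse PCA detection. The answer depends on one signal parameter $\lambda$, and the backdoor is undetectable for $\lambda=o(\sqrt{\log d})$, where $d$ is the layer's input dimension. For $\lambda\to0$ we prove a **tracer law**: *the fraction of the backdoor that survives a defense equals the fraction of the dither that survives it on a clean model.* The law holds whenever the defense's weight error is at most a constant times the dither. With explicit row weights it extends to every $\lambda=o(\sqrt{\log d})$.

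We derive exact prices for mitigation. The cheapest efficient edit that removes the backdoor has squared norm $(1+o(1))e^{-\lambda^2/2}$ times that of the dither, although exhaustive search can succeed with a polynomially smaller edit. Cheap removal therefore begins at $\lambda\asymp1$, below the detection threshold. For $\lambda\to0$, neutralizing the backdoor with clean data is equivalent to denoising the dither. We also obtain the optimal accuracy of polynomial-time estimation in this hard regime of Sparse PCA, with its leading constant.

## 1 Introduction

A consumer who downloads a classifier may be unable to tell whether it contains a backdoor. Choudhary et al. [1] give a simple attack of this kind on pretrained networks. They add independent Gaussian noise, the *dither*, to some columns of a fully connected layer. To the same columns they add random multiples of a secret sparse vector, which the trigger activates. Telling this layer from one that received only the dither is the Sparse PCA detection problem.

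They conclude that defenses should aim at mitigation, and they report that fine-tuning suppresses the attack in some configurations and barely affects it in others. Their hardness theorem predicts neither outcome. Checking whether a defense worked requires the secret, so a successful defense need not give a distinguisher.

In [1] the dither is a proof device that supplies a null distribution. However, any defense also acts on the dither, and this action can be measured on clean models. *How much of the dither must a defense remove in order to remove the backdoor?*

We show that the dither is a **tracer** for the backdoor. Suppose the layer has input dimension $d$, the attack perturbs $t$ columns, the secret has sparsity $k$, and the signal-to-noise ratio is $\theta$. Put $\lambda=\theta\sqrt t/k$. Our contributions are:

- **An exact law for all efficient defenses.** The surviving fraction of the backdoor equals a weighted correlation between the defense's output and the dither, computed with no backdoor present. The weights tend to one as $\lambda\to0$ (Theorem 6.3).
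- **The price of removal.** The optimal squared edit size is $e^{-\lambda^2/2}$ times the dither's, up to a factor $1+o(1)$. The lower bound holds even if the defender knows the clean weights (Theorem 6.4).
- **The value of clean data.** For $\lambda\to0$, if efficient denoising can at best reduce the dither's squared error to a fraction $m$, the best error compatible with neutralizing the backdoor is $m/(1-m)$. Extrapolating the denoiser attains it. We also bound the number of labeled examples required (Theorem 6.6).
- **Optimal estimation below the Sparse PCA threshold.** The largest mean squared overlap of an efficiently computable unit vector with the secret is $(1+o(1))e^{\lambda^2/2}\theta/d$ (Corollary 6.2).

## 2 Related Work

### 2.1 Undetectable Backdoors

Goldwasser et al. [2] introduced cryptographically undetectable backdoors, including one based on Sparse PCA. They also build networks that gradient-based post-processing leaves unchanged. Choudhary et al. [1] and Eggen et al. [3] bring spiked constructions to trained models. Bogdanov, Rosen and Vafa [4] obtain statistical undetectability for networks with a frozen Gaussian first layer. We take the layer of [1] as given and optimize over all efficient repairs.

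### 2.2 Backdoor Mitigation

Goldwasser et al. [5] remove backdoors without detection when the true labels are close to a Fourier-heavy, linear or polynomial function. Christiano et al. [6] relate run-time defense to learnability and obfuscation. Christ et al. [7] prove that a Gaussian watermark is costly to remove when the remover is uncertain about the original weights. Our bound on edit size needs no such uncertainty, since the obstruction is computational.

Some of our tools come from denoising. The surviving fraction of the dither is Stein's mean divergence [8]. Our extrapolation rule and its error formula are those of the divergence-free estimators of Ma and Ping [9]. Our sample bound uses the argument behind the van Trees inequality [10]. What is new is that these quantities govern a hidden backdoor.

### 2.3 Hardness of Sparse PCA

Evidence for the hardness of detection comes from reductions [11, 12] and low-degree bounds [13]. Wang, Berthet and Samworth [14] derive lower bounds on estimation rates from Planted Clique. Schramm and Wein [15] bound the correlation attained by low-degree estimators in related models. We need the leading constant of a vanishing correlation, for arbitrary efficient algorithms.

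The closest work in technique is by Nagda and Raghavendra [17], who build on Hirahara and Shimizu [16] to find the optimal *detection* advantage for Planted Clique. Lemma A.3 follows their idea of projecting away low degrees and then resampling, and Lemma A.2 is a Gaussian substitute for the amplification in [16]. We apply this idea to quantities involving the secret. This produces a pseudo-calibrated moment matrix in the sense of [18], which we must evaluate in operator norm. For that we combine a trace argument in the style of graph matrices and matrix chaos [19, 20] with an eigenvalue multiplicity argument in the style of [21].

## 3 Preliminaries

Table 1 lists the main symbols. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for Frobenius and nuclear norms, and $\mathrm{negl}$ for a quantity smaller than every inverse polynomial in $d$.

| Symbol | Description |
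|---|---|
| $W,\ \tilde W,\ \hat W$ | Clean, delivered and repaired weights |
| $Y,\ \Phi$ | Delivered and repaired perturbations, in units of the dither |
| $s,\ \xi$ | Secret direction and backdoor coefficients |
| $\theta,\ \mu,\ \lambda$ | Signal strength, $\mu^2=\theta/k$, $\lambda=\mu^2\sqrt t$ |
| $\rho,\ \kappa$ | Surviving fractions of the backdoor and of the dither |
| $R,\ \mathrm{cost}$ | Residual error and edit size |

*Table 1: Notation.*

### 3.1 The Poisoned Layer

Let $W\in\mathbb R^{d\times t}$ hold the attacked columns, and let $p=k/d$. Draw independently:

- $Z\in\mathbb R^{d\times t}$ and $\xi\in\mathbb R^t$ with standard Gaussian entries;
- $\chi\in\{0,\pm1\}^d$ with i.i.d. entries, equal to each of $\pm1$ with probability $p/2$.

The secret is $s=\chi/\sqrt k$. The provider delivers $\tilde W=W+\tau Y$, where
$$
\mathcal P_0:\ Y=Z,\qquad\qquad \mathcal P_1:\ Y=Z+\sqrt\theta\,s\xi^\top=Z+\mu\chi\xi^\top .
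$$
We write $\mathbb E_0,\mathbb E_1$ for the two expectations. These are the reference and backdoored layers of [1], with a Bernoulli–Rademacher secret. Their basic final-layer attack gives the largest coefficient to the target class, and it has law $\mathcal P_1$ when the target is uniformly random.

Throughout, $\epsilon>0$ is fixed and
$$
d^\epsilon\le k,t\le d^{1/2-\epsilon},\qquad \lambda=o(\sqrt{\log d}),\qquad \theta\ge d^\epsilon. \tag{1}
$$
This includes the choice $t=\Theta(k)$ made for hidden layers in [1]. The second condition is their calibration $\theta=o(k\sqrt{\log d/t})$. The third makes the backdoor dominate the dither along $s$.

### 3.2 Sparse PCA

Probabilistic polynomial-time (PPT) algorithms may take polynomial advice, such as a pretrained model. As usual, we ignore the rounding of reals to polynomially many bits.

**Assumption 1 (Detection Hardness).** For every $\epsilon>0$ and all parameter sequences satisfying the first two conditions of (1), every PPT distinguisher between $\mathcal P_0$ and $\mathcal P_1$ has advantage $o(1)$.

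This is the assumption of [1], read non-uniformly, for sparsity exponents below $1/2$. It follows from the version with exactly $k'=\lfloor kd^{\epsilon/2}\rfloor$ random signed nonzeros and the same $\mu$. Indeed, keep each row with probability $k/k'$ and resample the others. The remaining support size and $\mathrm{Bin}(d,p)$ are both within $o(1)$ of $\mathrm{Poisson}(k)$ in total variation.

A function of $Y$ is **efficient** if a PPT algorithm computes it and each fixed moment of its norm is polynomially bounded under both laws.

## 4 Defense Formalization

### 4.1 Mitigation Objective

A defense outputs weights $\hat W=W+\tau\Phi$. A trigger that shifts the layer's input by $\beta s$ shifts its pre-activations by $\beta W^\top s+\beta\tau\Phi^\top s$. The first term is already present in the clean model, so we call $\Phi^\top s$ the *trigger response*. Before repair the response is $Y^\top s$, and
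$$
\mathbb E_1\|Y^\top s\|^2=t\,\mathbb E\|s\|^2+\theta t\,\mathbb E\|s\|^4=(1+o(1))\theta t .
$$
The surviving fractions of the backdoor and of the dither are
$$
\rho=\frac{\mathbb E_1\langle\Phi^\top s,\,Y^\top s\rangle}{\theta t},\qquad \kappa=\frac{\mathbb E_0\langle\Phi,Y\rangle}{dt}.
$$
A defense **neutralizes** the backdoor if $\rho=o(1)$. It **removes** the backdoor if $\mathbb E_1\|\Phi^\top s\|^2=o(\theta t)$. Removal implies neutralization by Cauchy–Schwarz, and our lower bounds hold for the weaker goal.

A defender who cannot detect the attack must treat clean models too. We measure the effect on them by
$$
R=\frac{\mathbb E_0\|\Phi\|_F^2}{dt},\qquad \mathrm{cost}=\frac{\mathbb E_0\|\Phi-Y\|_F^2}{dt}.
$$
Doing nothing gives $R=1$ and $\mathrm{cost}=0$. Restoring $W$ gives $R=0$ and $\mathrm{cost}=1$. In these units the backdoor itself has size $\theta/d\le d^{-1/2}$.

### 4.2 Threat Model

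**Adversary.** The adversary delivers $\tilde W$ with $Y\sim\mathcal P_1$ and does not adapt to the defense.

**Defender.** The defender receives $\tilde W$, the attack parameters, and side information $\mathcal S$. The pair $(W,\mathcal S)$ is PPT-samplable and independent of $(Z,\chi,\xi)$. Thus $\mathcal S$ may contain clean data, the unpoisoned layers, or $W$ itself. A defense is efficient if it is PPT and $\Phi$ is efficient, with $(W,\mathcal S)$ regarded as internal randomness.

## 5 Provably Optimal Defenses

We describe two defenses, which Section 6 shows to be optimal.

**Row weights.** Let $\nu\in(0,1)$ solve $\mu^2=\nu/(1+\nu^2)$, so that $\nu=\mu^2(1+O(\mu^4))$. Writing $Y_a\in\mathbb R^t$ for row $a$ of $Y$, define
$$
w(y)=(1+\nu)^{-t/2}\exp\!\Big(\frac{\nu\|y\|^2}{2(1+\nu)}\Big),\qquad \Omega=\operatorname{diag}\big(w(Y_1),\dots,w(Y_d)\big).
$$
The function $w$ is the likelihood ratio of $\mathcal N(0,(1+\nu)I_t)$ to $\mathcal N(0,I_t)$. It scores how much a row resembles one in the support of $s$. Its second moment under $\mathcal N(0,I_t)$ is
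$$
\Gamma=(1-\nu^2)^{-t/2}=(1+o(1))\,e^{\lambda^2/2}.
$$

**Row Filter.** Given $W$, output $\Phi=Y-\Omega Y/\Gamma$. This is a soft form of diagonal thresholding [22]. It is relevant when $W$ is a public base model and $\tau Z$ models a provider's update that the consumer wants to keep.

**Overshoot.** Take any procedure, such as fine-tuning, with output $\bar W$ and dither survival $\bar\kappa<1$. Output
$$
\hat W=\tilde W+\frac{\bar W-\tilde W}{1-\bar\kappa}.
$$
The number $\bar\kappa$ depends only on the procedure's behavior on clean models.

## 6 Theoretical Analysis

All results in this section assume (1). All except Proposition 6.5 also assume Assumption 1.

**Challenges.** The trigger response depends on the secret, so a distinguisher cannot evaluate it. It is also a polynomially small feature of the weights, whereas Assumption 1 controls expectations only up to $o(1)$. Finally, a defense may apply any efficient nonlinear map. We address all three difficulties with one theorem.

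### 6.1 What an Efficient Algorithm Sees

**Theorem 6.1 (Second Moment of the Secret).** *For every efficient $A=A(Y)\in\mathbb R^{d\times d}$,*
$$
\Big|\,\mathbb E_1[s^\top As]-\frac{\theta}{d^2}\,\mathbb E_0\operatorname{tr}(Y^\top\Omega A\Omega Y)\Big|\ \le\ d^{-\epsilon/3}\,\frac\theta d\,\mathbb E_0\|A\|_*+\mathrm{negl}.
$$

**Proof Sketch.** We first amplify Assumption 1: an efficiently testable event that is very rare under the null is also rare in the planted model. Resampling rows then shows that, to any inverse-polynomial accuracy, only interactions among boundedly many rows matter. Hence $ss^\top$ may be replaced by an explicit random matrix under $\mathcal P_0$. Mehler's formula identifies its leading term as $\theta\,\Omega YY^\top\Omega/d^2$, and the other terms are polynomially smaller in operator norm. Appendices A.1–A.4 give the full proof.

**Corollary 6.2 (Optimal Estimation).** *Every efficient unit vector $v$ satisfies*
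$$
\mathbb E_1\langle v,s\rangle^2\le(1+o(1))\,e^{\lambda^2/2}\,\theta/d .
$$
*The normalized first column of $\Omega Y$ attains this bound.*

**Implications.** For $\lambda\to0$, no efficient use of all $t$ samples asymptotically beats returning one normalized sample.

### 6.2 The Tracer Law

**Theorem 6.3 (Tracer Law).** *For an efficient defense, let $K=Y^\top\Omega\Phi/d$. Then:*

*(a)* $\ \mathbb E_1\|\Phi^\top s-K^\top Y^\top s\|^2\le d^{-\epsilon/4}R\,\theta t+\mathrm{negl}$;

*(b)* $\ \big|\rho-\mathbb E_0\langle\Phi,\Omega Y\rangle/(dt)\big|\le d^{-\epsilon/4}\sqrt R+\mathrm{negl}$;

*(c)* $\ |\rho-\kappa|\le\big(\sqrt{\Gamma-1}+o(1)\big)\sqrt R+\mathrm{negl}$.

*In particular, if $\lambda=o(1)$ and $R=O(1)$, then $\rho=\kappa+o(1)$.*

**Proof Sketch.** The matrix $K$ is approximately the weighted least-squares coefficient of $\Phi$ on $Y$. The residual is nearly orthogonal to $\Omega Y$, so by Theorem 6.1 it barely responds to the trigger. See Appendix A.5.

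**Implications.** By (a), every efficient defense with bounded error acts on the trigger response through a $t\times t$ matrix computed without the secret. By (b), the defense's effect on the backdoor can be evaluated on clean models alone.

### 6.3 The Price of Removal

**Theorem 6.4 (Optimal Edit Size).** *Every efficient defense satisfies*
$$
\mathbb E_1\|(\Phi-Y)^\top s\|^2\le(1+o(1))\,e^{\lambda^2/2}\cdot\mathrm{cost}\cdot\theta t+\mathrm{negl}.
$$
*Consequently, neutralizing the backdoor requires $\mathrm{cost}\ge(1-o(1))e^{-\lambda^2/2}$. The Row Filter removes it with $\mathrm{cost}=(1+o(1))e^{-\lambda^2/2}$.*

The lower bound is computational, as the next statement shows.

**Proposition 6.5 (Unbounded Defenders).** *Suppose $\lambda\sqrt t/\log d\to\infty$. Suppose also that $W$ is known, or has i.i.d. $\mathcal N(0,\omega^2)$ entries with $\omega=O(\tau)$. Then an exhaustive-search defense removes the backdoor with $\mathrm{cost}=o(\theta/d)$ and no clean data.*

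Both proofs are in Appendix A.6.

**Implications.** The undetectable regime splits in two. For $\lambda\to0$, an efficient defender must make an edit as large as the whole dither. For $1\ll\lambda\ll\sqrt{\log d}$, an edit of vanishing relative size removes a backdoor that no efficient test can detect.

### 6.4 The Value of Clean Data

**Theorem 6.6 (Neutralization Is Denoising).** *Let $\lambda=o(1)$, and consider efficient defenses with $R=O(1)$.*

*(a) If a defense neutralizes the backdoor with error $R$, another with the same inputs has error $R/(1+R)+o(1)$. Conversely, if a defense has error $m$ bounded away from $1$ from below, its Overshoot neutralizes the backdoor with error at most $m/(1-m)$.*

*For the next two parts, let $W$ have i.i.d. $\mathcal N(0,\omega^2)$ entries.*

*(b) Let $\mathcal S$ consist of $n$ independent examples. The features $x_i$ are independent of $W$ with $\|x_i\|\le1$, and the labels are drawn from $\operatorname{softmax}(W^\top x_i)$. Then*
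$$
(1-\rho)^2\le R\,\tau^2\Big(\frac1{\omega^2}+\frac n{dt}\Big)+o(1).
$$

*(c) Let $\mathcal S$ consist of $\phi d$ standard Gaussian features and their exact clean logits, with $\phi\in[0,1]$ and $\omega/\tau$ fixed. Put $m=(1-\phi)\omega^2/(\omega^2+\tau^2)$. Neutralization requires $R\ge m/(1-m)-o(1)$. The Overshoot of the posterior mean removes the backdoor with $R=m/(1-m)$.*

**Proof Sketch.** By the tracer law, neutralization means that the errors of $\hat W$ and $\tilde W$ are asymptotically uncorrelated on clean models. The precisions of uncorrelated estimates add, which gives (a). See Appendix A.7 for the full proof.

**Implications.** Take $\phi=0$ in (c). The best efficient defense then has error $\omega^2/\tau^2$, which is the error of discarding the layer and outputting zero. Under the conditions of Proposition 6.5, an unbounded defender achieves $1+o(1)$. In (b), if $\omega^2\ge2R\tau^2$, neutralization needs $(1/2-o(1))\,dt/(R\tau^2)$ examples, although the secret has only about $k$ nonzero entries.

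## 7 Discussion and Limitations

**Scope.** We treat one poisoned layer. Further layers with independent secrets can be included in $\mathcal S$. The chained layers of [1], their change of basis and their competitor suppression create other dependencies, which we do not cover.

**What is measured.** Our quantities are the trigger response and the weight error. Their effect on attack success and clean accuracy also depends on the classifier's margins. We do not consider defenses that filter inputs.

**Assumptions.** We take Assumption 1 as given and do not derive it from Planted Clique for $\theta\gg1$. The results are asymptotic and need $t$ to grow polynomially. They make no numerical prediction for the small heads tested in [1], and we report no experiments.

## 8 Conclusion and Future Work

The hardness of detecting a sparse backdoor determines how efficient repairs act on it. For small $\lambda$, they remove the backdoor and the dither in the same proportion. In general, removal costs $e^{-\lambda^2/2}$ in units of the dither. It remains to find the corresponding laws for $k\ge\sqrt d$, where spectral statistics should contribute, and for secrets chained across layers.

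## Appendix A: Proofs of Main Results

Let $\gamma=\mathcal N(0,I_t)$. For a function $X$ of standard Gaussian inputs, write $X\lesssim x$ if $\|X\|_{L^q}\le d^{o(1)}x$ for every fixed $q$. This relation is preserved under products, and under maxima of polynomially many identically distributed variables. For every fixed $\delta>0$, it implies $|X|\le d^\delta x$ except with negligible probability. By (1),
$$
e^{O(\lambda^2)}=d^{o(1)},\qquad \mu^2\le d^{-\epsilon/2+o(1)},\qquad p\sqrt d=k/\sqrt d\le d^{-\epsilon}.
$$

### A.1 The Row Weights

**Lemma A.1.** *The matrix $\Omega$ is efficient and $w\lesssim1$. Under $\mathcal P_0$,*
$$
\tfrac1dY^\top\Omega Y=I+\Delta_1,\qquad \tfrac1dY^\top\Omega^2Y=\Gamma I+\Delta_2,\qquad \|\Delta_1\|,\|\Delta_2\|\lesssim d^{-\epsilon/2}.
$$

*Proof.* Under either law, a row is a mixture of $\mathcal N(0,vI_t)$ with $v\in\{1,1+\mu^2\}$. For such a Gaussian and fixed $q$,
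$$
\mathbb E\,w^q=(1+\nu)^{-qt/2}\Big(1-\frac{qv\nu}{1+\nu}\Big)^{-t/2}=e^{O(t\nu^2)}=d^{o(1)}.
$$
Put $\varsigma^2=(1+\nu)/(1-\nu)$. As measures,
$$
w\gamma=\mathcal N(0,(1+\nu)I),\qquad w^2\gamma=\Gamma\cdot\mathcal N(0,\varsigma^2I). \tag{2}
$$
So the two matrices have means $(1+\nu)I$ and $\Gamma\varsigma^2I$. Each entry averages $d$ i.i.d. variables that are $\lesssim1$, and therefore deviates from its mean by $\lesssim d^{-1/2}$. The matrices deviate by $\lesssim td^{-1/2}\le d^{-\epsilon}$. ∎

### A.2 From Detection Hardness to a Finite Expansion

Let $\zeta=d^{-\epsilon/2}$. Let $\mathcal P_*$ be the planted law with sparsity $k_*=k/\zeta$ and the same $\mu$.

We use Gaussian reverse hypercontractivity [23, 24]. Suppose the pairs $(Z_i,Z_i')$ are independent and jointly Gaussian, with standard marginals and correlations in $[0,u]$, where $u<1$. Then all $f,g\ge0$ satisfy
$$
\mathbb E f(Z)g(Z')\ge\|f\|_{1-u}\|g\|_{1-u}.
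$$
For $f,g$ with values in $[0,1]$, the right side is at least $(\mathbb Ef\cdot\mathbb Eg)^{1/(1-u)}$.

**Lemma A.2 (Rare Events Stay Rare).** *Every PPT function $H$ with values in $[0,1]$ satisfies $\mathbb E_*H\le d^4\,\mathbb E_0H+\mathrm{negl}$.*

*Proof.* Otherwise, for some $C>0$ and infinitely many $d$, we have $h:=\mathbb E_*H>d^4\mathbb E_0H+d^{-C}$. Put $u_0=1/(2C+5)$. We will distinguish $X=Z$ from
$$
X=Z+(3\mu/u_0)\,\chi'\xi'^\top,
$$
where $\chi'$ has sparsity parameter $3k_*$. Assumption 1 covers these parameters.

**Step 1: Rerandomization.** Define a random map $\Psi$ as follows. Apply a uniform signed permutation to the rows, and multiply on the right by a Haar orthogonal matrix $O$. Draw $u$ uniformly from $[0,u_0]$ and $\pi$ uniformly from $[0,1]$. Independently for each row $y$, draw a fresh $z\sim\gamma$, and output $uy+\sqrt{1-u^2}\,z$ with probability $\pi$ and $z$ otherwise.

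Let $U(X)=\mathbb E[H(\Psi X)\mid X]$. The map $\Psi$ preserves $\mathcal P_0$. So under the null, Markov's inequality gives $\Pr[U\ge h/(2d^3)]\le2/d$.

**Step 2: The planted mean.** With probability $1-o(1)$, we have $\|\chi'\|_0\ge2k_*$ and $2\sqrt t\le3\|\xi'\|\le4\sqrt t$. Fix such $\chi',\xi'$. Then $\Psi X=Z'+\mu\chi\xi^\top$, where $Z',\chi,\xi$ are independent and:

- $Z'$ is standard Gaussian;
- $\chi$ is invariant under signed permutations, with $\|\chi\|_0$ uniform on $\{0,\dots,\|\chi'\|_0\}$;
- $\xi=3(u/u_0)O^\top\xi'$ is rotation invariant, with norm uniform on $[0,3\|\xi'\|]$.

The norm of a standard Gaussian vector has density at most $1$. Hence on $\{\|\chi\|_0\le2k_*,\ \|\xi\|\le2\sqrt t\}$, the law of $(\chi,\xi)$ is at least $1/(4(d+1)\sqrt t)$ times its law under $\mathcal P_*$. The complement of this set has negligible $\mathcal P_*$-probability. Thus $\mathbb E_ZU\ge h/d^2$ for large $d$.

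**Step 3: A typical planted instance.** Suppose $\mathcal B=\{Z:U<h/d^3\}$ had probability at least $1/2$. Condition on all choices of $\Psi$ except the fresh noise. After an orthogonal change of variables in $Z$, corresponding entries of $Z$ and $Z'$ form independent pairs with correlation $u$ or $0$. Reverse hypercontractivity, followed by Jensen's inequality over the choices, gives
$$
\frac h{d^3}\ge\mathbb E[\mathbf 1_{\mathcal B}U]\ge\Big(\frac h{2d^2}\Big)^{1+1/(2C+4)}\ge\frac h{4d^{5/2}}.
$$
This is false for large $d$. So $U\ge h/d^3$ with planted probability at least $1/2-o(1)$.

Estimate $U$ from $d^{2C+7}$ samples and compare the estimate with $3h/(4d^3)$, given as advice. This test has advantage at least $1/2-o(1)$ for infinitely many $d$, contradicting Assumption 1. ∎

Now define
$$
e_\xi(y)=e^{\mu\langle\xi,y\rangle-\mu^2\|\xi\|^2/2},\qquad \psi_\xi=\frac{e_\xi-e_{-\xi}}2,\qquad \ell_\xi=\frac{e_\xi+e_{-\xi}}2-1.
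$$
Both $\psi_\xi$ and $\ell_\xi$ have mean zero under $\gamma$. Given $\xi$, the rows under $\mathcal P_1$ are independent with density $1+p\ell_\xi$ relative to $\gamma$. Weighting row $a$ by $\chi_a$ turns this density into $p\psi_\xi$, and weighting it by $\chi_a^2$ turns it into $p(1+\ell_\xi)$.

Set $m_{ab}=p^2\psi_\xi(Y_a)\psi_\xi(Y_b)$ for $a\ne b$, and $m_{aa}=p(1+\ell_\xi(Y_a))$. For an integer $D$, define
$$
M_{ab}=\sum_{J\subseteq[d]\setminus\{a,b\},\ |J|\le D}p^{|J|}\;\mathbb E_{\xi\sim\gamma}\Big[m_{ab}\prod_{j\in J}\ell_\xi(Y_j)\Big]. \tag{3}
$$

**Lemma A.3 (Finite Expansion).** *Fix $C>0$ and $D\ge2(C+6)/\epsilon$. If a PPT algorithm computes a matrix $(T_{ab}(Y))$ with entries in $[-1,1]$, then for large $d$,*
$$
\max_{a,b}\big|\mathbb E_1[\chi_a\chi_bT_{ab}]-\mathbb E_0[T_{ab}M_{ab}]\big|\le d^{-C}.
$$

*Proof.* Take the maximizing pair as advice, and let $T$ be $T_{ab}$ averaged over the algorithm's coins. Consider its Hoeffding decomposition under $\mathcal P_0$ in the rows outside $\{a,b\}$:
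$$
T=\sum_JT_J,\qquad T_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\,\mathbb E_0[T\mid Y_a,Y_b,Y_I].
$$
The terms are orthogonal, and $T_J$ has mean zero in each row of $J$.

**Step 1: Low degrees.** For each $\xi$,
$$
\mathbb E_1[\chi_a\chi_bT_J\mid\xi]=\mathbb E_0\Big[T_J\,m_{ab}\prod_{j\in J}(1+p\ell_\xi(Y_j))\Big]=p^{|J|}\,\mathbb E_0\Big[T\,m_{ab}\prod_{j\in J}\ell_\xi(Y_j)\Big].
$$
Averaging over $\xi$ and summing over $|J|\le D$ gives $\mathbb E_0[TM_{ab}]$.

**Step 2: High degrees.** Let $T^>=T-\sum_{|J|\le D}T_J$. Keep each row outside $\{a,b\}$ with probability $\zeta$, and otherwise resample it from $\gamma$. Let $G(Y)$ be the mean of $T^>$ after this operation. Then
$$
G=\sum_{|J|>D}\zeta^{|J|}T_J,\qquad\text{so}\qquad \mathbb E_0|G|\le\zeta^D\le d^{-C-6}.
$$
Resampling turns the rows of $\mathcal P_*$ outside $\{a,b\}$ into rows of $\mathcal P_1$. Therefore
$$
\big|\mathbb E_1[\chi_a\chi_bT^>]\big|=\zeta^{|\{a,b\}|}\,\big|\mathbb E_*[\chi_a\chi_bG]\big|\le\mathbb E_*|G|.
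$$
The value $G(Y)$ is the mean of a signed sum of at most $(2d)^{D+1}$ runs of the algorithm on resampled inputs. Monte Carlo sampling gives a PPT estimate $\hat G$, bounded by $(2d)^{D+1}$, with mean absolute error at most $d^{-C-6}$ on every input. Lemma A.2, applied to $|\hat G|/(2d)^{D+1}$, yields
$$
\mathbb E_*|G|\le2d^{4}d^{-C-6}+d^{-C-6}+\mathrm{negl}\le d^{-C}.\qquad∎
$$

### A.3 Norms of Kernel Matrices

Call a kernel $F(y,y',y_1,\dots,y_r)$ *centered* if it has $\gamma$-mean zero in each argument. Splitting its arguments into two groups turns $F$ into an integral operator between Gaussian $L^2$ spaces. We call this operator a *flattening* if $y$ and $y'$ lie in different groups.

Let $N[F]$ be the $d\times d$ matrix with zero diagonal and
$$
N[F]_{ab}=\sum_{j_1,\dots,j_r}F(Y_a,Y_b,Y_{j_1},\dots,Y_{j_r}),
$$
where $a,b,j_1,\dots,j_r$ are distinct.

**Lemma A.4.** *Fix $r$. Let $F\lesssim1$ be centered and symmetric in $y,y'$, and let all its flattenings have norm at most $\eta$. Then*
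$$
\|N[F]\|\lesssim d^{1+r/2}(\eta+d^{-1/2}).
$$

*Proof.* **Step 1: Truncation.** Fix $\delta>0$. Obtain $F'$ by centering $F\mathbf 1_{|F|\le d^\delta}$ in each argument. Then $|F'|\le\Lambda:=2^{r+2}d^\delta$, and $F-F'$ is negligible in every fixed $L^q$. It suffices to bound $N[F']$. The flattenings of $F'$ have norm at most $B:=\Lambda(\eta+d^{-1/2})$.

**Step 2: Trace expansion.** Fix an even $q$. Then $\mathbb E_0\operatorname{tr}N[F']^q$ is a sum of terms
$$
\mathbb E_0\prod_{i=1}^qF'(Y_{a_i},Y_{a_{i+1}},Y_{j_{i1}},\dots,Y_{j_{ir}}),\qquad a_{q+1}=a_1.
$$
Group the terms by which indices coincide. There are $O_{q,r}(1)$ patterns. By centering, a pattern contributes only if every index occurs in at least two factors.

Call an occurrence *inner* if its index also occurs in both an earlier and a later factor. A contributing pattern with $n$ inner occurrences has $(q(r+2)-n)/2$ distinct indices.

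**Step 3: One pattern.** Multiply the factors from left to right, integrating each row out at its last occurrence. After $i$ factors we hold a function $f_i$ of the rows that have appeared and will appear again. Here $f_0=1$, and $f_q$ is the required expectation. Since $|F'|\le\Lambda$, we always have $\|f_i\|_2\le\Lambda\|f_{i-1}\|_2$.

Suppose $1<i<q$ and factor $i$ has no inner occurrence. Then $a_i$ occurs there for the last time and $a_{i+1}$ for the first time. Each other index of the factor also occurs for the first or the last time. So step $i$ applies a flattening tensored with the identity, and $\|f_i\|_2\le B\|f_{i-1}\|_2$.

Let $n'\le n$ count the factors with $1<i<q$ that have an inner occurrence. The pattern contributes at most
$$
d^{q(1+r/2)}\,\Lambda^2\,(\Lambda d^{-1/2})^{n'}B^{q-2-n'}\le d\,(d^{1+r/2}B)^q,
$$
because $\Lambda d^{-1/2}\le B$. Take $q$-th roots. Since $q$ may be arbitrarily large and $\delta$ arbitrarily small, the lemma follows. ∎

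The kernels appearing in (3) are
$$
F_r=\mathbb E_\xi\Big[\psi_\xi(y)\psi_\xi(y')\prod_{i=1}^r\ell_\xi(y_i)\Big],\qquad F_r^\circ=\mathbb E_\xi\Big[(1+\ell_\xi(y))\prod_{i=1}^r\ell_\xi(y_i)\Big].
$$
The first is centered, and the second is centered in $y_1,\dots,y_r$.

**Lemma A.5.** *For fixed $r$:*

*(i) $F_r\lesssim1$ and $F_r^\circ\lesssim1$.*

*(ii) Every flattening of $F_r$ has norm at most $\mu^2d^{o(1)}$.*

*(iii) $F_0=c\,w(y)w(y')\langle y,y'\rangle+F_{\rm rem}$, where $c=\mu^2(1+O(\mu^2))$. The kernel $F_{\rm rem}\lesssim1$ is centered and has operator norm at most $\mu^6d^{o(1)}$.*

*Proof.* Let $x=\mu^2\langle\xi,\xi'\rangle$ for independent $\xi,\xi'\sim\gamma$. For fixed $b$,
$$
\mathbb Ee^{bx}=(1-b^2\mu^4)^{-t/2}=d^{o(1)},\qquad \mathbb Ex^4=O(\lambda^4). \tag{4}
$$

**(i)** Each kernel is a bounded linear combination of functions $\mathbb E_\xi\prod_{z\in I}e_{\pm\xi}(z)$, where $I$ is a subset of its arguments. Introduce independent copies $\xi^1,\dots,\xi^q$. The $q$-th moment of such a function equals
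$$
\mathbb E\exp\Big(|I|\mu^2\sum_{i<j}\langle\xi^i,\xi^j\rangle\Big)\le\mathbb E\exp\Big(|I|\tbinom q2x\Big)=d^{o(1)},
$$
by Hölder's inequality and (4).

**(ii)** Define $B_i:L^2(\gamma^{\otimes(i+1)})\to L^2(\gamma)$ by $(B_if)(\xi)=\langle f,\psi_\xi\otimes\ell_\xi^{\otimes i}\rangle$. It is Hilbert–Schmidt once $2(i+1)\mu^2<1$. Every flattening of $F_r$ has the form $B_i^*B_{r-i}$.

The operator $B_iB_i^*$ has kernel $\sinh x\,(\cosh x-1)^i$, which is at most $|x|e^{(i+1)|x|}$ in absolute value. By (4), its Hilbert–Schmidt norm is at most $\lambda d^{o(1)}$.

This operator commutes with the orthogonal group $O(t)$, and its range consists of odd functions. Its top eigenspace therefore contains a copy of the spherical harmonics of some odd degree, and so has dimension at least $t$. Consequently
$$
\|B_i\|^2=\|B_iB_i^*\|\le\lambda d^{o(1)}/\sqrt t=\mu^2d^{o(1)}.
$$

**(iii)** Gaussian integration and $\mu^2=\nu/(1+\nu^2)$ give
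$$
\mathbb E_\xi\,e_\xi(y)e_\xi(y')=\Big(\frac{1+\nu^2}{(1+\nu)^2}\Big)^{t/2}\exp\Big(\frac{\nu\|y+y'\|^2}{2(1+\nu)^2}\Big).
$$
Let $\mathsf h_\alpha$ be the orthonormal Hermite polynomials. Mehler's formula reads
$$
\sum_\alpha\nu^{|\alpha|}\mathsf h_\alpha(y/\varsigma)\mathsf h_\alpha(y'/\varsigma)=(1-\nu^2)^{-t/2}\exp\Big(\frac{2\nu\langle y,y'\rangle-\nu^2(\|y\|^2+\|y'\|^2)}{2(1+\nu)^2}\Big).
$$
The first expression equals the second multiplied by $(1-\nu^4)^{t/2}w(y)w(y')$. Taking the part that is odd in $y'$, we obtain
$$
F_0=(1-\nu^4)^{t/2}\sum_{|\alpha|\text{ odd}}\nu^{|\alpha|}\,w(y)\mathsf h_\alpha(y/\varsigma)\;w(y')\mathsf h_\alpha(y'/\varsigma).
$$
The terms with $|\alpha|=1$ give the stated linear part, with $c=(1-\nu^4)^{t/2}\nu/\varsigma^2$. Since $t\nu^4=O(\mu^2)$, we have $c=\mu^2(1+O(\mu^2))$.

By (2), the functions $w\,\mathsf h_\alpha(\cdot/\varsigma)$ are orthogonal with squared norm $\Gamma$. So the remaining terms have operator norm at most $\Gamma\nu^3$. Their sum is odd in each argument, hence centered. It is $\lesssim1$ because $F_0$, $w$ and $\mu^2\langle y,y'\rangle$ are. ∎

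### A.4 Proof of Theorem 6.1

**Step 1: Evaluating $M$.** We claim that for every fixed $D$,
$$
\Big\|\frac Mk-\frac\theta{d^2}\,\Omega YY^\top\Omega\Big\|\lesssim\frac\theta d\,d^{-\epsilon/2}. \tag{5}
$$

The diagonal entries are
$$
\frac{M_{aa}}k=\frac1d\sum_{r\le D}p^r\sum_{|J|=r}F_r^\circ(Y_a,Y_J).
$$
In an even $q$-th moment of the inner sum, every index other than $a$ must occur at least twice. This leaves $O(d^{qr/2})$ terms, each at most $d^{o(1)}$ by Lemma A.5(i). Since $p\sqrt d\le1$, the diagonal has norm $\lesssim1/d\le(\theta/d)d^{-\epsilon}$.

The off-diagonal part of $M/k$ is
$$
\frac k{d^2}\sum_{r\le D}\frac{p^r}{r!}N[F_r].
$$
By Lemmas A.4 and A.5(ii), each term with $r\ge1$ has norm
$$
\lesssim\frac1d\,(p\sqrt d)^r\Big(\theta+\frac k{\sqrt d}\Big)\lesssim\frac\theta d\,d^{-\epsilon}.
$$
For $r=0$, the kernel $F_{\rm rem}$ contributes $\lesssim(\theta\mu^4+k/\sqrt d)/d\lesssim(\theta/d)d^{-\epsilon}$.

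What remains is $(kc/d^2)\,\Omega YY^\top\Omega$ with its diagonal deleted. That diagonal has norm $\lesssim\theta t/d^2$. By Lemma A.1, replacing $kc$ with $\theta$ changes the matrix by $\lesssim\mu^2\theta/d$. This proves (5).

**Step 2: Testing against $A$.** Fix $C$. Replace $A$ with $A\mathbf 1\{\|A\|_F\le d^{C'}\}$. For a large enough constant $C'$, the moment bounds show that this changes both expectations on the left of the theorem by at most $d^{-C}$. It does not increase $\|A\|_*$.

Apply Lemma A.3 to $A/d^{C'}$ with accuracy exponent $C+C'+2$, and sum over the entries:
$$
\mathbb E_1[s^\top As]=\mathbb E_0\langle A,M/k\rangle+O(d^{-C}).
$$
The matrix in (5) has norm at most $d^{-\epsilon/3}\theta/d$ outside an event of negligible probability. That event contributes negligibly, by Cauchy–Schwarz. Duality between the operator and nuclear norms now gives the theorem with remainder $O(d^{-C})$. Since $C$ was arbitrary, the remainder is negligible. ∎

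### A.5 Proofs of Corollary 6.2 and Theorem 6.3

Under $\mathcal P_0$, except with negligible probability,
$$
\|Y\|\le2\sqrt d,\qquad \|\Delta_1\|,\|\Delta_2\|\le d^{-\epsilon/3},\qquad \|\Omega Y\|^2=(1+o(1))\Gamma d. \tag{6}
$$
The exceptional event contributes negligibly to the mean of any efficient quantity.

For an efficient matrix $V$ with $d$ rows, Theorem 6.1 with $A=VV^\top$ gives
$$
\Big|\mathbb E_1\|V^\top s\|^2-\frac\theta{d^2}\mathbb E_0\|Y^\top\Omega V\|_F^2\Big|\le d^{-\epsilon/3}\frac\theta d\,\mathbb E_0\|V\|_F^2+\mathrm{negl}. \tag{7}
$$
Combining this with (6),
$$
\mathbb E_1\|V^\top s\|^2\le(1+o(1))\frac{\Gamma\theta}d\,\mathbb E_0\|V\|_F^2+\mathrm{negl}. \tag{8}
$$

**Corollary 6.2.** The upper bound is (8) with $V=v$. For $v=\Omega Ye_1/\|\Omega Ye_1\|$, (6) gives $\|Y^\top\Omega v\|^2=(1+o(1))\Gamma d$, so (7) shows that the bound is attained. ∎

**Theorem 6.3(a).** Let $V=\Phi-YK$, so that $Y^\top\Omega V=-d\,\Delta_1K$. On the event (6),
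$$
\|K\|_F^2\le\frac{2\Gamma}d\|\Phi\|_F^2,\qquad \|V\|_F^2=O(\Gamma)\|\Phi\|_F^2 .
$$
By (7), $\mathbb E_1\|V^\top s\|^2\le O(\Gamma d^{-\epsilon/3})R\theta t+\mathrm{negl}$. Since $\Gamma=d^{o(1)}$, this proves (a).

**Theorem 6.3(b).** Apply Theorem 6.1 to $A=\Phi Y^\top$. We have $\mathbb E_1[s^\top As]=\theta t\rho$ and $\mathbb E_0\|A\|_*\le dt\sqrt R$. The main term is $\theta\,\mathbb E_0\operatorname{tr}(K(I+\Delta_1))$, where
$$
\operatorname{tr}K=\frac{\langle\Phi,\Omega Y\rangle}d,\qquad \mathbb E_0|\operatorname{tr}(K\Delta_1)|\le t\,d^{-\epsilon/3}\sqrt{2\Gamma R}+\mathrm{negl}.
$$
Dividing by $\theta t$ proves (b).

**Theorem 6.3(c).** By (2),
$$
\frac{\mathbb E_0\|\Omega Y-Y\|_F^2}{dt}=\Gamma\varsigma^2-2(1+\nu)+1=\Gamma-1+o(1).
$$
Now combine (b) with Cauchy–Schwarz. ∎

### A.6 Proofs of Theorem 6.4 and Proposition 6.5

**Theorem 6.4.** The displayed inequality is (8) with $V=\Phi-Y$. If $\rho=o(1)$, then
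$$
\mathbb E_1\langle(Y-\Phi)^\top s,\,Y^\top s\rangle=(1+o(1))\theta t.
$$
Cauchy–Schwarz gives $\mathbb E_1\|(\Phi-Y)^\top s\|^2\ge(1-o(1))\theta t$, and the lower bound on the cost follows.

By (2), the Row Filter has cost $\varsigma^2/\Gamma$, and hence $R=O(1)$. It also satisfies $Y^\top\Omega\Phi=d(\Delta_1-\Delta_2/\Gamma)$. So (6) and (7) give $\mathbb E_1\|\Phi^\top s\|^2=O(d^{-\epsilon/3}\theta t)$. ∎

**Proposition 6.5.** If $W$ is known, subtract it, which reduces to the case $\omega=0$. Let $v$ maximize $\|\tilde W^\top v\|$ over $2k$-sparse unit vectors, and output $\hat W=(I-vv^\top)\tilde W$.

Let $\Xi$ be the maximum of $\|(W/\tau+Z)^\top u\|$ over $4k$-sparse unit vectors $u$. The Gaussian operator norm bound and a union bound over supports give, for fixed $q$,
$$
\|\Xi\|_{L^q}=O(\sqrt t+\sqrt{k\log d})=o(\sqrt{\theta t}).
$$
Under $\mathcal P_0$ the edit has Frobenius norm at most $\tau\Xi$, so $\mathrm{cost}=o(\theta/d)$.

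Under $\mathcal P_1$, the secret is $2k$-sparse except with negligible probability, and we assume that it is. For every $4k$-sparse unit $u$, the quantity $\|\tilde W^\top u\|/\tau$ is within $\Xi$ of $\sqrt\theta\,\|\xi\|\,|\langle u,s\rangle|$. Comparing $v$ with $s/\|s\|$ shows that $s'=s-\langle v,s\rangle v$ tends to zero in probability. Moreover, $s'$ is $4k$-sparse, $\|s'\|\le\|s\|$, and $\tau\Phi^\top s=\tilde W^\top s'-W^\top s$. Hence
$$
\|\Phi^\top s\|\le\big(\Xi+\sqrt\theta\,\|\xi\|\|s\|\big)\|s'\|+\|W^\top s\|/\tau .
$$
After division by $\sqrt{\theta t}$, the right side tends to zero in probability and has bounded fourth moment. It therefore tends to zero in $L^2$. ∎

### A.7 Proof of Theorem 6.6

By Theorem 6.3, every defense considered has $\rho=\kappa+o(1)$.

**(a)** If $\kappa=o(1)$, the weights $(\hat W+R\tilde W)/(1+R)$ have error
$$
\frac{R+2R\kappa+R^2}{(1+R)^2}=\frac R{1+R}+o(1).
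$$
Conversely, let $\bar\Phi$ have error $m$ and dither survival $\bar\kappa$, so that $|\bar\kappa|\le\sqrt m$. Its Overshoot is $\Phi=(\bar\Phi-\bar\kappa Y)/(1-\bar\kappa)$. This has $\kappa=0$ and error
$$
\frac{m-\bar\kappa^2}{(1-\bar\kappa)^2}\le\frac m{1-m}.
$$
The inequality rearranges to $(m-\bar\kappa)^2\ge0$.

**(b)** Let $y_i$ be the labels and $\pi_i=\operatorname{softmax}(W^\top x_i)$. Under $\mathcal P_0$, the gradient in $W$ of the joint log-density of $(W,\mathcal S,\tilde W)$ is $\Sigma+Y/\tau$, where
$$
\Sigma=-\frac W{\omega^2}+\sum_{i=1}^nx_i(e_{y_i}-\pi_i)^\top .
$$
The summands are orthogonal in $L^2$, so $\mathbb E\|\Sigma\|_F^2\le dt/\omega^2+n$. The output $\hat W$ depends only on $(\tilde W,\mathcal S)$ and independent coins. Integration by parts in $W$ therefore gives
$$
dt=\mathbb E_0\langle\hat W-W,\ \Sigma+Y/\tau\rangle=\tau\,\mathbb E_0\langle\Phi,\Sigma\rangle+dt\,\kappa .
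$$
Cauchy–Schwarz yields $(1-\kappa)^2\le R\tau^2(\omega^{-2}+n/(dt))$.

**(c)** Let $P$ project onto the span of the features, and put $g=\omega^2/(\omega^2+\tau^2)$. The data reveal exactly $PW$. Under $\mathcal P_0$, the posterior mean is $\bar W=PW+g(I-P)\tilde W$. Its error and its dither survival both equal $(1-\phi)g=m$. No estimator has smaller error, so (a) gives the lower bound.

The Overshoot of $\bar W$ has error $m/(1-m)$ and satisfies
$$
(1-m)\,\Phi=g(\phi I-P)Y-(1-g)(I-P)W/\tau .
$$
Under $\mathcal P_1$, the spike contributes $g\sqrt\theta\,\big(s^\top(\phi I-P)s\big)\xi$ to $(1-m)\Phi^\top s$. For a fixed unit vector $u$, the variable $u^\top Pu$ has mean $\phi$ and variance $O(1/d)$. So this contribution has mean square $O(\theta t/d)$. The terms involving $Z$ and $W$ have mean square $O(t)$. Hence $\mathbb E_1\|\Phi^\top s\|^2=o(\theta t)$. ∎
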